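# A HOMOTOPY INDEX AND HAUSDORFF CONTINUITY OF SOLUTION MAPPINGS TO SEMIALGEBRAIC STRONG VECTOR QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional strong vector quasivariational inequalities of the Stampacchia type, ordered by a pointed cone with nonempty interior. The constraint map and the operator are continuous with compact convex values, and both are perturbed. First, we introduce a vector-valued gap function and use it to determine when solutions can be destroyed by small perturbations. Next, for semialgebraic reference data, we attach a homotopy index to each of finitely many pieces of the solution set. The solution mapping is Hausdorff continuous at the reference problem under all continuous perturbations if and only if these indices are nontrivial, and it then satisfies a Hölder estimate. No monotonicity, uniqueness or information on perturbed solutions is needed. We then prove that an algorithm decides this condition, whereas no algorithm decides whether one prescribed solution persists. As an application, we find the least dimension of the operator values that is compatible with stability of a semialgebraic problem.

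*2020 Mathematics Subject Classification.* Primary: 90C31, 49J40; Secondary: 14P10, 55Q05.

*Key words and phrases.* Strong vector quasivariational inequality, gap function, Hausdorff continuity, Hölder continuity, essential solution, homotopy index, decidability.

## 1. Introduction.

A basic question about an equilibrium model is whether a small error in the data moves the solution set only a little. Under compactness, upper semicontinuity is automatic. The difficulty is lower semicontinuity, since solutions may disappear. Many sufficient conditions are known. For quasiequilibrium problems they often assume that the fixed point set of the constraint map is already lower semicontinuous [2]. Han and Huang [14] obtained that property from rotundity of the graph, and Uderzo [22] gave a stability condition for ideal solutions in vector optimization.

Gap functions have been used to look for conditions that are also necessary. This approach goes back to Zhao [23] and Kien [16]. Zhong and Huang [24] developed it for weak vector quasiequilibrium problems, and Anh and Hung [1] for strong ones, with applications to quasivariational inequalities. The key hypothesis of [1] asks that a gap function stay away from zero outside every neighborhood of the *perturbed* solution set. To check it, one needs information on the very sets whose behavior is in question. One would like a necessary and sufficient condition that involves the unperturbed problem alone and can be verified.

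Topology supplies such conditions in special cases. Fort [9] introduced essential fixed points, and O'Neill [19] related them to the fixed point index. Generic results for equilibrium problems followed [20]. For variational inequalities, a nonzero degree is sufficient for persistence of solutions; see Gowda and Pang [13] and, for set-valued operators, Kien, Wong, Wong and Yao [17]. For set-valued operators it is not necessary, as Example 6.1 shows. Moreover, a strong vector problem imposes several scalar inequalities at once, and their degrees do not produce a common solution. For underdetermined equations, the degree is replaced by homotopy classes of maps into spheres [7, 12]. Franek and Krčál [10] characterized robust solvability of equations by an extension problem and proved that it is undecidable in general.

In this paper we obtain a criterion for the strong vector quasivariational inequality of the Stampacchia type. We work in finite dimensions, with continuous compact convex-valued data and a pointed ordering cone with nonempty interior. We refine the scalar gap function of [1] to a vector $\kappa(x)$, whose direction lies in an explicit compact set $Y(x)$. On a small sphere transversal to the solution set, this direction defines a homotopy class, which we call the index. For a semialgebraic problem with nonempty solution set, the following are equivalent (Theorem 4.5):

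- the solution set is Hausdorff continuous under all continuous perturbations of the constraint map and the operator;
- finitely many indices, computed from the unperturbed data, are nontrivial;
- one Hölder estimate holds for all sufficiently small continuous perturbations.

The perturbations need not be semialgebraic, and the solution set may have any dimension. Hölder properties of semialgebraic solution mappings were studied by Lee and Pham [18]; here the parameter ranges over the whole infinite-dimensional space of data.

We also prove that these conditions are decidable (Theorem 5.2). This depends on two special features. One is the structure of $Y(x)$, since null-homotopy in a general finite complex is undecidable. The other is that Hausdorff continuity concerns all solutions at once, since persistence of a single solution is undecidable for the same class of problems (Theorem 5.3). We do not treat general equilibrium functions or nonconvex values, and we claim no complexity bound.

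Section 2 describes the problem and the tools. Section 3 constructs the vector gap function and proves a removal criterion for arbitrary continuous data. Section 4 contains the index theorem, Section 5 the algorithmic results, and Section 6 the applications.

## 2. Preliminaries.

Let $X=\mathbb R^n$, and let $L$ be the space of real $m\times n$ matrices with the trace inner product. We write $\mathbb B$ for closed unit balls, $\mathbb S^k$ for the $k$-sphere, and $\sigma_Q$ for the support function of $Q$. The Hausdorff distance is denoted by $H$. Distances to the empty set are infinite.

Let $C\subset\mathbb R^m$ be a closed convex pointed cone with dual cone $C^*$, and fix $e\in\operatorname{int}C$. The set $D=\{z\in C^*:\langle z,e\rangle=1\}$ is compact and generates $C^*$. Let $A\subset X$ be a closed ball.

A *problem* is a pair $P=(K,T)$ of continuous multifunctions on $A$ with nonempty compact convex values $K(x)\subset\operatorname{int}A$ and $T(x)\subset L$. It stands for the following inequality.

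**(SQVI)** Find $x\in K(x)$ and $t\in T(x)$ such that $t(y-x)\in C$ for all $y\in K(x)$.

This is the problem (SQVI) of [1] with $g(x,\gamma)=x$. For $m=1$ it is the generalized quasivariational inequality of Chan and Pang [6]. We denote the set of solutions $x$ by $S(P)$. Being a solution is a closed condition on the triple $(x,K(x),T(x))$. Hence $S(P)$ is compact and depends upper semicontinuously on $P$ for the metric
$$\rho(P',P)=\max_{x\in A}\big[H(K'(x),K(x))+H(T'(x),T(x))\big].$$
If $\theta:A\to[0,1]$ is continuous, pointwise Minkowski combination gives a problem $\theta P+(1-\theta)P'$. Its distance from $P$ is at most $\rho(P',P)$.

**Definition 2.1.** A point $x\in S(P)$ is *essential* if $\operatorname{dist}(x,S(P'))\to0$ as $P'\to P$. The problem $P$ is *stable* if $S(P)\ne\emptyset$ and $H(S(P'),S(P))\to0$ as $P'\to P$.

**Proposition 1.** *If $S(P)\ne\emptyset$, the following are equivalent.*

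(i) *$P$ is stable.*

(ii) *Every solution of $P$ is essential.*

(iii) *For every continuous family of problems $(P_\gamma)_{\gamma\in\Gamma}$ with $P_{\gamma_0}=P$, the mapping $\gamma\mapsto S(P_\gamma)$ is Hausdorff continuous at $\gamma_0$.*

*If $P$ has more than one solution, it suffices in (iii) to consider families with $\Gamma=[0,1]$ whose solution sets are all nonempty.*

**Proof.** Distance functions are 1-Lipschitz, so the convergence in (ii) is uniform on $S(P)$. Together with upper semicontinuity, this gives (ii)⇒(i). Clearly (i)⇒(iii).

If $x_0$ is not essential, there are problems $P_j\to P$ without solutions in a fixed neighborhood of $x_0$. Place $P_j$ at $\gamma=1/j$ and $P$ at $\gamma=0$, and interpolate linearly. This family violates (iii). If $x_1\neq x_0$ is another solution, first replace $P_j$ by $\theta P+(1-\theta)P_j$, where $\theta=0$ near $x_0$ and $\theta(x_1)=1$. Then $x_1$ solves every member of the family. □

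**Lemma 2.2.** *Let $r>0$, $|a|\le r$, and suppose that $t\in L$ maps $a+r\mathbb B$ into $C$. Then $t=ca^\top$ for some $c\in C$. If $|a|<r$, then $t=0$.*

**Proof.** The closed cone generated by the ball is $X$ if $|a|<r$, and is $\{v:\langle a,v\rangle\ge0\}$ if $|a|=r$. The matrix $t$ maps this cone into $C$. As $C$ is pointed, $t$ vanishes on every line contained in it. In the second case, take $c=ta/|a|^2$. □

We call $P$ *semialgebraic* if $C$ and the graphs of $K$ and $T$ are semialgebraic. We use effective quantifier elimination, $C^2$ cell decomposition, triangulation of compact semialgebraic sets and of continuous semialgebraic functions on them, and the following facts [3, 4].

**Lemma 2.3.**

(i) (Hardt) *The target of a continuous semialgebraic map has a finite semialgebraic partition over each piece of which the map is semialgebraically a product projection.*

(ii) (Łojasiewicz) *If $\varphi$ is continuous and semialgebraic on $A$ and has a zero, then $\operatorname{dist}(x,\varphi^{-1}(0))\le \ell|\varphi(x)|^\alpha$ on $A$ for some $\ell,\alpha>0$.*

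(iii) *A positive semialgebraic function $\eta$ on $(0,1]$ satisfies $\eta(\tau)>\tau^N$ for some $N\geq1$ and all small $\tau$.*

We also need two results from computational topology.

**Lemma 2.4.**

(i) ([8, Theorem A]) *An algorithm decides whether a simplicial map from a sphere to a finite simply connected complex is null-homotopic.*

(ii) ([5, Theorem 1.1]) *No algorithm decides, for a finite simplicial pair $(Q,Q_0)$ with $\dim Q=4$ and a simplicial map $f:Q_0\to\mathbb S^2$, whether $f$ extends continuously to $Q$.*

## 3. A vector gap function for (SQVI).

In this section $P$ is an arbitrary problem. Let $\pi(x)$ be the point of $K(x)$ nearest to $x$, and put
$$K^\circ(x)=K(x)-\pi(x),\qquad M(x)=\operatorname{conv}\{zv^\top:z\in D,\ v\in K^\circ(x)\}.$$
Both sets are compact and convex, and both contain $0$.

**Definition 3.1.** The *vector gap function* of $P$ is $\kappa=(\nu,\lambda):A\to X\times L$, where
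$$\nu(x)=\pi(x)-x,\qquad \lambda(x)=\operatorname*{argmin}_{b\in M(x)}\Big\{\sigma_{T(x)}(b)+\tfrac12|b|^2\Big\}.$$
Where $\kappa\ne0$, we write $\hat\kappa=\kappa/|\kappa|$.

**Remark 1.** For $x\in K(x)$, the gap function of [1] is
$$h(x)=\min_{t\in T(x)}\max_{y\in K(x)}\max_{z\in D}\langle z,t(x-y)\rangle=-\min_{b\in M(x)}\sigma_{T(x)}(b).$$
Thus $\lambda$ solves the dual form of this problem, regularized in the manner of Fukushima [11].

The component $\nu$ is needed because $h$ does not detect loss of feasibility. For instance, let $A=2\mathbb B$, $T=\{0\}$ and $K(x,\gamma)=\{(1-\gamma)k(x)\}$ for $\gamma\in[0,1]$, where $k$ is the projection onto $\mathbb B$. Every fixed point of $K$ is a solution, so the key hypothesis of [1] holds vacuously. Yet the solution set is $\mathbb B$ for $\gamma=0$ and $\{0\}$ otherwise. The sufficiency part of [1, Theorem 4.2] therefore needs a further assumption, such as lower semicontinuity of the fixed point set. We do not use that theorem.

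For $w=(a,b)\in X\times L$, define
$$\psi(x,w)=\max\big\{\sigma_{K^\circ(x)}(-a),\ \sigma_{T(x)}(b),\ \operatorname{dist}(ba,C^*)\big\}\ge0 .$$
Then $\psi(x,w)=0$ means
$$\langle a,v\rangle\ge0\ \ \forall v\in K^\circ(x),\qquad \langle b,t\rangle\le0\ \ \forall t\in T(x),\qquad ba\in C^*.\tag{1}$$
These conditions are preserved when $a$ and $b$ are multiplied by separate nonnegative factors. Let $\Omega$ be the unit sphere of $X\times L$, and set
$$Y_\varepsilon(x)=\{w\in\Omega:\psi(x,w)\le\varepsilon\},\qquad Y(x)=Y_0(x).$$
Primes denote the corresponding objects for a problem $P'$.

**Lemma 3.2.**

(i) *$\kappa(x)=0$ if and only if $x\in S(P)$.*

(ii) *$\psi(x,\kappa(x))=0$ for all $x\in A$.*

(iii) *$\kappa$ and $\psi$ are continuous. There is $\ell_0>0$ such that, whenever $\rho(P',P)\le1$,*
$$|\kappa'(x)-\kappa(x)|+|\psi'(x,w)-\psi(x,w)|\le\ell_0\,\rho(P',P)^{1/4}\qquad(x\in A,\ w\in\Omega).$$

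**Proof.** (i) We have $\nu(x)=0$ exactly when $x\in K(x)$, and then $K^\circ(x)=K(x)-x$. Since $\sigma_{T(x)}$ is positively homogeneous, $\lambda(x)=0$ exactly when $\sigma_{T(x)}\ge0$ on $M(x)$. By the minimax theorem, this means that some $t\in T(x)$ satisfies $\langle z,tv\rangle\ge0$ for all $z\in D$ and $v\in K^\circ(x)$. Equivalently, $tK^\circ(x)\subset C$.

(ii) The first condition in (1) is the variational inequality for the projection $\pi(x)$. Comparison with $b=0$ gives $\sigma_{T(x)}(\lambda)\le0$. If $\lambda=\sum\alpha_iz_iv_i^\top$ is a convex combination, then $\lambda\nu=\sum\alpha_i\langle v_i,\nu\rangle z_i\in C^*$.

(iii) Consider two 1-strongly convex functions that are uniformly Lipschitz on a fixed ball and differ there by $O(s)$. Minimize them over compact convex subsets of the ball at Hausdorff distance $O(s)$. The minimal values differ by $O(s)$. Hence the point of the first set nearest to the second minimizer is $O(s)$-optimal for the first problem. By strong convexity, the minimizers differ by $O(s^{1/2})$.

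Put $s=|x-x'|+H(K(x),K'(x'))+H(T(x),T'(x'))$. The observation gives $|\nu(x)-\nu'(x')|=O(s^{1/2})$. The corresponding sets $K^\circ$ and $M$ therefore move by $O(s^{1/2})$, and so does $\psi$, uniformly for bounded $w$. A second application gives $|\lambda(x)-\lambda'(x')|=O(s^{1/4})$. Taking $P'=P$ proves continuity, and taking $x'=x$ proves the estimate. □

Thus every nonsolution $x$ produces an element of $Y(x)$. Conversely, every element of $Y(x)$ produces a perturbation for which $x$ is not a solution. For $w=(a,b)$, put
$$\Phi(x,w)=\big(x+K^\circ(x)+a+|b|\mathbb B,\ \ T(x)-b\big).$$
Note that $\Phi(x,(\nu(x),0))=(K(x),T(x))$.

**Lemma 3.3.** *If $w\ne0$ and $\psi(x,w)=0$, then $x$ solves no problem whose values at $x$ are $\Phi(x,w)$.*

**Proof.** If $|a|>|b|$, every point $y$ of the new constraint set satisfies $\langle a,y-x\rangle\ge|a|^2-|a||b|>0$. So $x$ is infeasible.

If $|a|\le|b|$, then $b\ne0$. Suppose that $x$ is a solution with operator value $t-b$, where $t\in T(x)$. Since $0\in K^\circ(x)$, this matrix maps $a+|b|\mathbb B$ into $C$. By Lemma 2.2, $t-b=ca^\top$ with $c\in C$. Now (1) gives
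$$0\le\langle ba,c\rangle=\langle b,t-b\rangle\le-|b|^2<0,$$
a contradiction. □

**Lemma 3.4.** *Let $U\subset A$ be compact. Suppose that $P'$ has no solution in $U$, that $\rho(P',P)\le1$, and that $\ell_0\rho(P',P)^{1/4}<\eta$. Then there is a continuous $u:U\to\Omega$ with $u(x)\in Y_\eta(x)$ for all $x$, and $u=\hat\kappa$ wherever $|\kappa|\ge2\eta$.*

**Proof.** Choose a continuous $\theta:A\to[0,1]$ equal to $0$ where $|\kappa|\le\eta$ and to $1$ where $|\kappa|\ge2\eta$. Let $\kappa''$ be the vector gap function of $\theta P+(1-\theta)P'$.

At points of $U$ with $|\kappa|\le\eta$, we have $\kappa''=\kappa'\ne0$. At the other points, $\kappa''\ne0$ by Lemma 3.2(iii). By Lemma 3.2(ii) and (iii), the map $u=\kappa''/|\kappa''|$ has the required properties. □

The next theorem is the counterpart for (SQVI) of the extension criterion for equations in [10, Lemma 3.3].

**Theorem 3.5.** *For a compact set $U\subset A$, the following are equivalent.*

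(a) *There are problems arbitrarily close to $P$ with no solution in $U$.*

(b) *For every $\varepsilon>0$, there is a continuous $u:U\to\Omega$ with $u(x)\in Y_\varepsilon(x)$ for all $x$, and $u=\hat\kappa$ wherever $|\kappa|\ge\varepsilon$.*

**Proof.** Lemma 3.4 gives (a)⇒(b). Assume (b) and fix a small $\delta>0$. The pairs $(x,w)\in A\times\Omega$ for which $x$ is a solution with the values $\Phi(x,\delta w)$ form a compact set. By Lemma 3.3, $\psi>0$ on this set. Choose $\varepsilon\in(0,\delta)$ such that $\psi>\varepsilon$ there, and take $u$ from (b). On $U$, define
$$w(x)=\begin{cases}\delta u(x),&|\kappa(x)|\le\delta,\\[2pt] \big(\nu(x),\,(2-|\kappa(x)|/\delta)_+\,\lambda(x)\big),&|\kappa(x)|\ge\delta.\end{cases}$$
The two formulas agree when $|\kappa|=\delta$, and $|w-(\nu,0)|\le2\delta$. By Tietze's theorem, extend $w$ continuously to $A$ with the same bound. For small $\delta$, the values $\Phi(x,w(x))$ define a problem $P'$ with $\rho(P',P)\le6\delta$.

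Let $x\in U$. If $|\kappa(x)|\le\delta$, then $x\notin S(P')$ by the choice of $\varepsilon$. If $|\kappa(x)|>\delta$ and $w(x)\ne0$, then $w(x)$ satisfies (1), and Lemma 3.3 applies. If $|\kappa(x)|>\delta$ and $w(x)=0$, then $\nu(x)=0$, so $P'$ and $P$ have the same values at $x$, and again $x\notin S(P')$. □

## 4. Hausdorff continuity of solution mappings.

In this section $P$ is semialgebraic and $S=S(P)$ is nonempty. By quantifier elimination and Carathéodory's theorem, $\kappa$, $\psi$ and $S$ are semialgebraic.

**Lemma 4.1.** *There are a relatively open dense semialgebraic set $S_0\subset S$, whose finitely many components are $C^2$ submanifolds of $X$, and a continuous semialgebraic function $\varepsilon_0:S_0\to(0,1]$, with the following properties.*

(i) *If $x\in S_0$ and $0<\varepsilon<\varepsilon_0(x)$, the inclusion $Y(x)\subset Y_\varepsilon(x)$ is a homotopy equivalence.*

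(ii) *If $W$ lies in a component of $S_0$ and $0<\varepsilon<\varepsilon'<\varepsilon_0$ on $W$, there are retractions $R_y:Y_{\varepsilon'}(y)\to Y_\varepsilon(y)$, $y\in W$, such that $R_y(w)$ is continuous in $(y,w)$.*

**Proof.** Apply Hardt's theorem to
$$S\times\Omega\to S\times\mathbb R,\qquad (x,w)\mapsto(x,\psi(x,w)).$$
Take a cylindrical $C^2$ cell decomposition compatible with the resulting partition and with $S\times\{0\}$ and $S\times\{1\}$. Over each base cell $V\subset S$, the cell immediately above $V\times\{0\}$ has the form $\{(x,s):x\in V,\ 0<s<\varepsilon_0(x)\}$.

Let $S_0$ be the union of the interiors of the cells $V$ relative to $S$. Cells are locally closed, so their boundaries in $S$ are nowhere dense. Hence $S_0$ is dense.

In the trivialization over the band, move $s$ linearly to $\min\{s,\varepsilon\}$, and leave all points with $\psi\le\varepsilon$ fixed. This gives deformation retractions of $Y_{\varepsilon'}(y)$ onto $Y_\varepsilon(y)$ that are jointly continuous in $y$, proving (ii). For fixed $x$, a triangulation of the function $\psi(x,\cdot)$ shows that $Y(x)$ is a deformation retract of $Y_\varepsilon(x)$ for sufficiently small $\varepsilon$. Combining the two deformations proves (i). □

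For $x\in S_0$, let $d$ be the codimension of $S$ at $x$. Let $\Delta(x,r)$ be the closed $d$-dimensional disc with center $x$ and radius $r$ that is normal to $S$. Call a pair $(r,\varepsilon)$ of positive numbers *admissible at $x$* if $\varepsilon<\varepsilon_0(x)$, $\Delta(x,r)\subset A$, $\Delta(x,r)\cap S=\{x\}$, and
$$|\psi(x',w)-\psi(x,w)|\le\varepsilon\qquad(x'\in\Delta(x,r),\ w\in\Omega).$$
For each $\varepsilon<\varepsilon_0(x)$, this holds for all small $r$. By Lemma 3.2, $\hat\kappa$ then maps $\Delta(x,r)\setminus\{x\}$ into $Y_\varepsilon(x)$.

**Definition 4.2.** The *index* at $x\in S_0$ is the homotopy class $\operatorname{ind}(x)\in[\mathbb S^{d-1},Y(x)]$ determined by
$$\hat\kappa:\partial\Delta(x,r)\to Y_\varepsilon(x)\simeq Y(x).$$
It is *trivial* if this map extends to a map $\Delta(x,r)\to Y_\varepsilon(x)$. When $d=0$, this means that $Y(x)\ne\emptyset$.

Radial shrinking and Lemma 4.1(i) show that the index does not depend on the admissible pair. Every isolated solution belongs to $S_0$.

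**Lemma 4.3.** *Suppose that $\operatorname{ind}(x)$ is nontrivial, that $(r,\varepsilon)$ is admissible at $x$, and that $\eta>0$ satisfies*
$$\varepsilon+\eta<\varepsilon_0(x),\qquad |\kappa|\ge2\eta\ \text{ on }\partial\Delta(x,r).\tag{2}$$
*Then every $P'$ with $\rho(P',P)\le1$ and $\ell_0\rho(P',P)^{1/4}<\eta$ has a solution in $\Delta(x,r)$. In particular, $x$ is essential.*

**Proof.** Otherwise, Lemma 3.4 extends $\hat\kappa|_{\partial\Delta(x,r)}$ to a map $\Delta(x,r)\to Y_{\varepsilon+\eta}(x)$. The pair $(r,\varepsilon+\eta)$ is admissible, so the index would be trivial. The last assertion follows because $r$ can be taken arbitrarily small. □

For the converse, solutions must be removed from a fixed neighborhood while the perturbation tends to zero. Lemma 4.1(ii) provides this uniformity.

**Lemma 4.4.** *On each component of $S_0$, the index is either trivial everywhere or trivial nowhere. If $\operatorname{ind}(x_0)$ is trivial, then $x_0$ is not essential.*

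**Proof.** Fix $x_0\in S_0$ and $\varepsilon_1>0$ with $2\varepsilon_1<\varepsilon_0(x_0)$. Choose a compact tubular neighborhood
$$U=\bigcup_{y\in W}\Delta(y,r)\cong W\times\Delta(x_0,r)$$
of $x_0$ in $A$, where $W\subset S_0$ is a closed topological disc around $x_0$. Take it so small that $U\cap S=W$, that $2\varepsilon_1<\varepsilon_0$ on $W$, and that every function $\psi(\cdot,w)$, $w\in\Omega$, has oscillation at most $\varepsilon_1$ on $U$.

For $y,y'\in W$, we then have
$$\hat\kappa(U\setminus W)\subset Y_{\varepsilon_1}(y)\subset Y_{2\varepsilon_1}(y').\tag{3}$$
The normal spheres at $y$ and $y'$ are homotopic in $U\setminus W$. By (3), triviality at $y$ implies triviality at $y'$. Thus triviality is locally constant, which proves the first assertion.

Suppose now that $\operatorname{ind}(x_0)$ is trivial, and let $0<\varepsilon<\varepsilon_1$. Put
$$U_s=\bigcup_{y\in W}\Delta(y,s),\qquad \Sigma_s=\bigcup_{y\in W}\partial\Delta(y,s).$$
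Choose $s\in(0,r)$ so small that, for $y\in W$ and $x\in\Delta(y,s)$,
$$|\kappa(x)|<\varepsilon,\qquad \max_{w\in\Omega}|\psi(x,w)-\psi(y,w)|\le\varepsilon/2.\tag{4}$$

Since $W$ is contractible, $\hat\kappa|_{\Sigma_s}$ is null-homotopic in $Y_{\varepsilon_1}(x_0)$. Running a null-homotopy along the radii extends it to a map $u_1:U_s\to Y_{\varepsilon_1}(x_0)$. If $d=0$, take $u_1$ constant.

Let $R_y:Y_{2\varepsilon_1}(y)\to Y_{\varepsilon/2}(y)$ be the retractions of Lemma 4.1. In view of (3), we may define
$$u(x)=R_y(u_1(x))\quad\text{for }x\in\Delta(y,s),\qquad u=\hat\kappa\quad\text{on }U\setminus U_s.$$
If $x\in\partial\Delta(y,s)$, then $\hat\kappa(x)\in Y_{\varepsilon/2}(y)$ by (4), so $R_y$ fixes it. Hence $u$ is continuous. Again by (4), $u(x)\in Y_\varepsilon(x)$ everywhere, and $u=\hat\kappa$ wherever $|\kappa|\ge\varepsilon$.

The set $U$ does not depend on $\varepsilon$. By Theorem 3.5, $x_0$ is not essential. □

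We can now prove the main result.

**Theorem 4.5.** *Let $P$ be a semialgebraic problem with $S(P)\ne\emptyset$. Choose one point $x_i$ in each of the finitely many components of $S_0$. The following are equivalent.*

(i) *$P$ is stable.*

(ii) *Every $\operatorname{ind}(x_i)$ is nontrivial.*

(iii) *There are $\ell,\alpha,\delta>0$ such that every problem $P'$ with $\rho(P',P)\le\delta$, semialgebraic or not, has a solution and satisfies*
$$H(S(P'),S(P))\le\ell\,\rho(P',P)^\alpha .$$

**Proof.** Clearly (iii)⇒(i), and Lemma 4.4 gives (i)⇒(ii). Assume (ii). By Lemma 4.4, the index is nontrivial throughout $S_0$.

For $\tau\in(0,1]$, consider the numbers $\eta\in(0,1]$ with the following property: within distance $\tau$ of every point of $S$, there is a point $x\in S_0$ with an admissible pair $(r,\varepsilon)$ such that $r\le\tau$ and (2) holds.

Such numbers exist, because $S$ has a finite $\tau$-net contained in $S_0$. The property is inherited by smaller $\eta$, and it is expressed by a first-order formula. Hence the supremum $\eta(\tau)$ of these numbers is a positive semialgebraic function. By Lemma 2.3(iii), $\eta(\tau)>\tau^N$ for small $\tau$.

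Let $\rho=\rho(P',P)>0$ be small, and put $\tau=(2\ell_0\rho^{1/4})^{1/N}$. Lemma 4.3 with $\eta=\tau^N$ gives
$$S(P)\subset S(P')+2\tau\mathbb B .$$
In the other direction, Lemma 3.2 gives $|\kappa|\le\ell_0\rho^{1/4}$ on $S(P')$. Łojasiewicz's inequality bounds the distance from these points to $S(P)$ by a constant times a positive power of $\rho$. This proves (iii). □

## 5. Decidability.

The space $Y(x)$ need not be simply connected, so Lemma 2.4(i) does not apply directly. We first restrict its topology, using that (1) is convex in $a$ and in $b$ separately. For the standard homotopy theory used below, see [15].

**Lemma 5.1.** *Let $P$ be semialgebraic and $x\in A$. Every component of $Y(x)$ has a finite cover that is homotopy equivalent either to $\mathbb S^1\times\mathbb S^k$ with $k\ge1$, or to a wedge of a finite simply connected complex and finitely many circles.*

**Proof.** The set of unit vectors of a closed convex cone is empty, a sphere, or contractible. Indeed, a cone that is not a subspace contains some $v$ but not $-v$, and one can contract linearly towards $v$ and normalize. In particular, such a set is disconnected only if it is an antipodal pair.

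Put
$$N=\{a:|a|=1,\ \sigma_{K^\circ(x)}(-a)\le0\},\qquad \Lambda=\{b:|b|=1,\ \sigma_{T(x)}(b)\le0\},$$
$$Z=\{(a,b)\in N\times\Lambda:ba\in C^*\}.$$
By (1), $Y(x)$ is the double mapping cylinder of the projections $p:Z\to N$ and $q:Z\to\Lambda$. The sets $N$ and $\Lambda$, and all fibers of $p$ and $q$, are of the kind just described.

Let $Z_i$ be the components of $Z$. Call a map *nontrivial* if it is not null-homotopic. If $p|_{Z_i}$ is nontrivial, then $N$ is a sphere of positive dimension and $p(Z_i)=N$. The same holds for $q$ and $\Lambda$.

*Case 1: both maps are nontrivial on $Z_1$, and one of them, say $p$, is nontrivial on another component $Z_2$.* All fibers of $p$ are disconnected, so they are antipodal pairs. Thus $Z=Z_1\cup Z_2$, and $(a,b)\mapsto(a,-b)$ interchanges the two components. It follows that $q$ is nontrivial on $Z_2$, and that its fibers are also pairs.

Both projections are therefore homeomorphisms on each component. Hence $Y(x)$ is the mapping torus of a homeomorphism of some $\mathbb S^k$. The square of this homeomorphism has degree one, so a double cover is homotopy equivalent to $\mathbb S^1\times\mathbb S^k$.

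*Case 2: all remaining situations.* Replace the null-homotopic attaching maps by constants, and then replace identifications of points by arcs. This preserves the homotopy type. The result is obtained by adding arcs to a disjoint union of simply connected suspensions of some $Z_i$ and a *core*. The core has one of two forms:

- $N\sqcup\Lambda$, with cones over some $Z_i$ attached by nontrivial maps;
- the double mapping cylinder of two nontrivial maps $N\leftarrow Z_1\to\Lambda$.

A nontrivial map from a connected polyhedron to a circle is nonzero on $\pi_1$. By van Kampen's theorem, each component of the core is thus a circle or has finite fundamental group, except possibly in the second form when $N$ and $\Lambda$ are both circles.

Consider this exception. If $Z_1$ is the whole torus $N\times\Lambda$, the core is $\mathbb S^3$. Otherwise $Z_1$ collapses to a graph. Let $p_*,q_*:\pi_1(Z_1)\to\mathbb Z$ be the induced homomorphisms.

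Suppose that neither is onto. Then $p|_{Z_1}$ lifts to a connected cover of $N$ of finite degree at least two. The lift is nontrivial, hence surjective, so every fiber of $p|_{Z_1}$ is disconnected. The fibers of $p$ are therefore antipodal pairs, $Z=Z_1$, and $p$ is a connected double covering. The same holds for $q$. Thus $Y(x)$ is a union of two Möbius bands along their boundary. It is a Klein bottle, which is covered by a torus.

Suppose instead that one of them, say $p_*$, is onto. The Euclidean algorithm, carried out by changes of free basis, gives a basis $\omega_1,\dots,\omega_k$ of $\pi_1(Z_1)$ with $p_*\omega_1=1$ and $p_*\omega_i=0$ for $i>1$. If $q_*\omega_i\ne0$ for some $i>1$, the core has finite cyclic fundamental group. If not, it is homotopy equivalent to a wedge of one circle and $k-1$ two-spheres.

Apart from the Klein bottle, every component in Case 2 is therefore homotopy equivalent to a wedge of circles and finite complexes with finite fundamental groups. Take the cover corresponding to the kernel of the natural map onto the product of these finite groups. It consists of finitely many simply connected complexes joined by arcs, so it has the required form. □

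**Theorem 5.2.** *There is an algorithm that decides whether a semialgebraic problem $P$ is stable, given formulas with real algebraic coefficients for $A$, $C$ and the graphs of $K$ and $T$.*

**Proof.** Choose a rational $e\in\operatorname{int}C$. Quantifier elimination produces formulas for $\kappa$, $\psi$ and $S$, and decides whether $S$ is empty. Assume that it is not.

The cells and trivializations in Lemma 4.1 exist over the real algebraic numbers. Whether given formulas define such objects is decidable, so they can be found by enumeration. We then compute the components of $S_0$ and an algebraic point $x$ in each [3]. In the same way, we find an admissible pair at $x$ and triangulations of $\partial\Delta(x,r)$ and $Y_\varepsilon(x)$. The star condition for simplicial approximation is first-order. Subdividing until it holds gives a simplicial map
$$\varphi:\mathbb S^{d-1}\to Y_\varepsilon(x)$$
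that represents the index. By Theorem 4.5, it remains to decide whether $\varphi$ extends over the disc.

For $d=0$ or $d=1$, this is a question about emptiness or connected components. For $d\ge2$, consider the component that contains the image. Enumerate its finite covers, the model complexes of Lemma 5.1, and simplicial maps and homotopies on subdivisions witnessing an equivalence between a cover and a model. For a wedge model, also enumerate derivations, from the edge-path presentation, that the distinguished summand is simply connected. All these witnesses are finite and can be checked. By Lemmas 4.1 and 5.1, the search terminates.

If $d=2$, the loop $\varphi$ is null-homotopic exactly when it lifts to a closed loop that is null-homotopic in the model. This is a word problem in a free or free abelian group.

If $d\ge3$, lift $\varphi$ and pass to the model. In $\mathbb S^1\times\mathbb S^1$ it is null-homotopic. In $\mathbb S^1\times\mathbb S^k$ with $k\ge2$, apply Lemma 2.4(i) to its second component. In a wedge model, lift once more to the universal cover, which is a tree with a copy of the simply connected summand at each vertex. The lift lies in a computable finite subtree together with its attached copies. This finite complex is simply connected and is a retract of the universal cover, so Lemma 2.4(i) again decides the question. □

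By Lemmas 4.3 and 4.4, the same procedure decides whether an isolated solution is essential. For nonisolated solutions this is impossible in general. The proof adapts the encoding of extension problems by equations and inequalities due to Franek and Krčál [10].

**Theorem 5.3.** *Let $n=10$, $m=1$, $C=\mathbb R_+$, $A=2\mathbb B$ and $K\equiv\mathbb B$. No algorithm decides, for a semialgebraic problem $(K,T)$ solved by the origin, whether the origin is essential.*

**Proof.** Take $e=1$, and let $(Q,Q_0,f)$ be as in Lemma 2.4(ii). Realize the target as the boundary of the standard octahedron in $\mathbb R^3$. After barycentric subdivision, $Q_0$ is a full subcomplex. Let $F_0:Q\to\mathbb R^3$ be linear on simplices, equal to $f$ at the vertices of $Q_0$, and zero at the other vertices.

Embed $Q$ semialgebraically in $\mathbb S^9$. Choose $\eta\in(0,1)$ and a semialgebraic retraction $R$ onto $Q$ of its closed $\eta$-neighborhood in $\mathbb S^9$. Let $F:\mathbb S^9\to\mathbb R^3$ be a continuous semialgebraic extension of $F_0\circ R$. These objects can be found by enumeration, as above. Put $G=\operatorname{dist}(\cdot,Q)-\eta$ on $\mathbb S^9$. Extend $F$ and $G$ to $\mathbb R^{10}$ by positive homogeneity of degree one, and define
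$$T(x)=\{F(x)\}\times[G(x),G(x)+1]\times[-1,1]^6 .$$
A point with $|x|<1$ is a solution exactly when $0\in T(x)$. In particular, the origin is a solution. We show that it is not essential if and only if $f$ extends to $Q$.

Suppose that $\bar f$ is an extension. Write $z\in Q$ as $\beta z_1+(1-\beta)z_2$, where $z_1\in Q_0$ and $z_2$ lies in the face spanned by the remaining vertices of the simplex containing $z$. Then $F_0(z)=\beta f(z_1)$. For $0<\delta<1$, put $\beta'=\min\{1,\beta/\delta\}$ and
$$F_\delta(z)=\max\{\beta,\delta\}\,\bar f\big(\beta'z_1+(1-\beta')z_2\big).$$
This map is continuous, has no zero, and is within $2\delta$ of $F_0$. By Tietze's theorem and homogeneous extension, $F$ has an $O(\delta)$-perturbation on $A$ with no zero on $\{G\le0\}\setminus\{0\}$. Using this perturbation and replacing $G$ by $G+\delta$ removes all solutions from the open unit ball.

Conversely, suppose that the origin is not essential. For small $s>0$, the set $U=sQ$ satisfies Theorem 3.5(a). For $x\in U$, the set $K^\circ(x)$ is a neighborhood of $0$, and $T(x)=\{F(x)\}\times J$ with a fixed box $J$ containing $0$ in its interior. If $s$ is small enough, it follows that $\nu(x)=0$ and $\lambda(x)=(-F(x),0)$.

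Write $b=(b',b'')\in\mathbb R^3\times\mathbb R^7$. By (1), every $(a,b)\in Y(x)$ has $a=0$ and $b'\ne0$. By compactness, $b'\ne0$ on $Y_\varepsilon(x)$ for all $x\in U$ when $\varepsilon$ is small. We may also assume that $|\kappa|\ge\varepsilon$ on $sQ_0$. For $u$ as in Theorem 3.5(b), the $b'$-component of $-u(sz)$ is a nowhere vanishing extension of $f/|f|$ to $Q$. Radial projection gives an extension of $f$. Lemma 2.4(ii) completes the proof. □

## 6. Applications.

We first check that the index reduces to the degree in the scalar single-valued case. This recovers the familiar picture from fixed point theory [19].

**Corollary 1.** *Let $P$ be semialgebraic, with $m=1$, $C=\mathbb R_+$, $T$ single-valued and $S(P)\neq\emptyset$. Identify $L$ with $X$. Then $P$ is stable if and only if $S(P)$ is finite and $\nu+\lambda$ has nonzero local degree at every solution.*

**Proof.** Let $x\in S(P)$ and $T(x)=\{t\}$. The third condition in (1) reads $\langle a,b\rangle\ge0$. So $(a,b)\mapsto a+b$ maps the nonzero solutions of (1) into $X\setminus\{0\}$.

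Its fiber over $v$ is convex, because $\langle a,v-a\rangle\ge0$ defines a ball. It has a continuous section, given by taking $a$ to be the projection of $v$ onto $\mathbb R_+t$. Hence it is a homotopy equivalence, and $Y(x)\simeq\mathbb S^{n-1}$. The index is therefore trivial when $d<n$, and is given by the stated degree when $d=n$. Apply Theorem 4.5. □

For set-valued operators, the degree misses essential solutions.

**Example 6.1.** Let $X=\mathbb C^2$, $m=1$, $C=\mathbb R_+$, $e=1$, $A=2\mathbb B$ and $K\equiv\mathbb B$. Put
$$T(x)=\{F(x)\}\times[-1,1],\qquad F(z_1,z_2)=(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)\in\mathbb R^3 .$$
The origin is an isolated solution. Its degree is zero, because the selection $(F,1)$ of $T$ never vanishes. However, $Y(0)=\mathbb S^2$, and near the origin $\nu=0$ and $\lambda=(-F,0)$. The index is the class of the Hopf map followed by the antipodal map, which generates $\pi_3(\mathbb S^2)$. By Lemma 4.3, the origin is essential.

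For vector problems, stability forces the operator to have large values. The index shows that the following bound is exact.

**Corollary 2.** *Let $m,n\ge2$, and let $C$ be semialgebraic.*

(i) *If $P$ is semialgebraic and $\dim T(x)<(m-1)(n-1)$ for all $x$, then there are problems arbitrarily close to $P$ with no solution. In particular, no semialgebraic problem with a single-valued operator is stable.*

(ii) *There is a stable semialgebraic problem with $\dim T(x)=(m-1)(n-1)$ for all $x$.*

**Proof.** (i) Let $k=\max_x\dim T(x)$ and fix a small $\delta>0$. Consider the data $(K+\delta\mathbb B+v,\ T+q)$ with constant $(v,q)\in X\times L$. Suppose that $x$ is a solution with operator value $t+q$. Put $y=x-v$, and let $y+a$ be the point of $K(x)$ nearest to $y$.

By Lemma 2.2, either $|a|<\delta$ and $q=-t$, or $|a|=\delta$ and $q=ca^\top-t$ with $c\in C$. In the second case, $y$ lies on the boundary of $K(x)+\delta\mathbb B$. Counting the parameters $(x,y,t,c)$ shows that the pairs $(v,q)$ admitting a solution form a semialgebraic set of dimension at most
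$$\max\{2n+k,\ 2n-1+k+m\}<n+mn .$$
Its complement is dense, which proves (i).

(ii) Normalize $|e|=1$, and let $e_1$ be the first basis vector of $X$. The space $V=\{t\in L:te_1=0,\ t^\top e=0\}$ has dimension $(m-1)(n-1)$. Let
$$A=2\mathbb B,\qquad K\equiv\mathbb B,\qquad T\equiv ee_1^\top+(V\cap\mathbb B).$$
The only matrix of rank at most one in this set is $ee_1^\top$. By Lemma 2.2, the unique solution is $x_0=-e_1$.

Let $b_V$ be the orthogonal projection of $b$ onto $V$. At $x_0$, conditions (1) become
$$a\in\mathbb R_+e_1,\qquad \langle e,be_1\rangle+|b_V|\le0,\qquad ba\in C^* .$$
Let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the first coordinate, and define
$$\Psi(a,b)=\big(\langle a,e_1\rangle-\operatorname{dist}(be_1,C^*),\ \Pi b^\top e\big)\in\mathbb R^n .$$

This map has no zero on $Y(x_0)$. If $a\ne0$, its first coordinate is positive. If $a=0$ and its first coordinate vanishes, then $be_1\in C^*$, which forces $be_1=0$ and $b_V=0$. Thus $b=ev^\top$ with $0\ne v\perp e_1$, and $\Pi b^\top e\ne0$. By compactness, $\Psi$ has no zero on $Y_\varepsilon(x_0)$ for small $\varepsilon$.

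Let $J=\operatorname{diag}(1,-1,\dots,-1)$. The data are invariant under $x\mapsto Jx$, $t\mapsto tJ$. Hence $\Psi\circ\hat\kappa$ commutes with $J$ on a small sphere around $x_0$. This sphere has two points fixed by $J$. At the outer one, $\hat\kappa=(e_1,0)$, so the value of $\Psi\circ\hat\kappa$ is $e_1$. At the inner one, $\nu=0$, so the value is a negative multiple of $e_1$.

A map of spheres commuting with a linear involution has the same degree modulo two as its restriction to the fixed spheres [21]. Hence $\Psi\circ\hat\kappa$ has odd degree, and $\operatorname{ind}(x_0)$ is nontrivial. By Theorem 4.5, the problem is stable. □

**Remark 2.** The Minty-type inequality considered in [1] asks for $x\in K(x)$ with $t(y-x)\in C$ for all $y\in K(x)$ and all $t\in T(y)$. For $n\ge2$, it is never stable in the sense of Definition 2.1.

Indeed, suppose that $x$ solves it for the data $(K+\delta\mathbb B,\ T+\delta\mathbb B)$. Letting $y$ tend to $x$ along segments shows that every $t\in T(x)+\delta\mathbb B$ maps $K(x)+\delta\mathbb B-x$ into $C$. By Lemma 2.2, all these matrices vanish on one fixed hyperplane. This is impossible, since they form a set with nonempty interior.

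## REFERENCES

[1] L. Q. Anh and N. V. Hung, Gap functions and Hausdorff continuity of solution mappings to parametric strong vector quasiequilibrium problems, *J. Ind. Manag. Optim.*, **14** (2018), 65–79.

[2] L. Q. Anh and P. Q. Khanh, Semicontinuity of the solution set of parametric multivalued vector quasiequilibrium problems, *J. Math. Anal. Appl.*, **294** (2004), 699–711.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, *Discrete Comput. Geom.*, **51** (2014), 24–66.

[6] D. Chan and J. S. Pang, The generalized quasi-variational inequality problem, *Math. Oper. Res.*, **7** (1982), 211–222.

[7] A. Coffman and J. Lebl, Removing isolated zeroes by homotopy, arXiv:1712.01787.

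[8] M. Filakovský and L. Vokřínek, Are two given maps homotopic? An algorithmic viewpoint, arXiv:1312.2337.

[9] M. K. Fort, Jr., Essential and non essential fixed points, *Amer. J. Math.*, **72** (1950), 315–322.

[10] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM*, **62** (2015); arXiv:1402.0858.

[11] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.*, **53** (1992), 99–110.

[12] K. Gęba, I. Massabò and A. Vignoli, Generalized topological degree and bifurcation, in *Nonlinear Functional Analysis and Its Applications*, Reidel, Dordrecht, 1986, 55–73.

[13] M. S. Gowda and J. S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, *Math. Oper. Res.*, **19** (1994), 831–879.

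[14] Y. Han and N. J. Huang, Lower semicontinuity of solution mappings for parametric fixed point problems with applications, arXiv:1608.03452.

[15] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[16] B. T. Kien, On the lower semicontinuity of optimal solution sets, *Optimization*, **54** (2005), 123–130.

[17] B. T. Kien, M.-M. Wong, N.-C. Wong and J.-C. Yao, Degree theory for generalized variational inequalities and applications, *European J. Oper. Res.*, **192** (2009), 730–736.

[18] J. H. Lee and T.-S. Pham, Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps, arXiv:2004.02188.

[19] B. O'Neill, Essential sets and fixed points, *Amer. J. Math.*, **75** (1953), 497–509.

[20] K. K. Tan, J. Yu and X. Z. Yuan, The stability of Ky Fan's points, *Proc. Amer. Math. Soc.*, **123** (1995), 1511–1519.

[21] T. tom Dieck, *Transformation Groups*, de Gruyter, Berlin, 1987.

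[22] A. Uderzo, A condition for the stability of ideal efficient solutions in parametric vector optimization via set-valued inclusions, arXiv:2111.00461.

[23] J. Zhao, The lower semicontinuity of optimal solution sets, *J. Math. Anal. Appl.*, **207** (1997), 240–254.

[24] R. Y. Zhong and N. J. Huang, On the stability of solution mapping for parametric generalized vector quasiequilibrium problems, *Comput. Math. Appl.*, **63** (2012), 807–815.
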